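# Highest posterior density sets in partially identified monotone models: frequentist coverage and the critical dimension √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Credible sets for a partially identified parameter are usually regarded as invalid confidence sets, because they end up inside the identified set. We show that this depends on the dimension $d$ of the parameter relative to the sample size $n$. We consider identified sets of positive volume that expand along an open cone of perturbations of a regular reduced form, and whose log-volume per dimension has a nonzero derivative. If $d/\sqrt n\to\infty$, the joint highest posterior density set under a uniform or nearly uniform conditional prior contains the entire identified set with probability tending to its credible level. Its worst-case coverage of the parameter has the same limit. The boundary need not be smooth or convex. For parametric reduced forms the condition on $d$ is necessary: without it, under any conditional prior density, coverage of the set fails at almost every such truth. For smooth convex models with uniform conditional priors and light posterior tails, we derive the limiting coverage when $d$ is of order $\sqrt n$. We also give a correction of the credible level that makes the set valid for the parameter in every dimension.

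*JEL classification:* C10, C11, C13

*Keywords:* Partial identification; Bayesian credible sets; High-dimensional parameters; Moment inequality models; Brunn–Minkowski inequality

## 1. Introduction

A basic lesson of Bayesian partial identification is that a credible set for the parameter is not a confidence set. Let $\phi$ be a point-identified reduced form, and let $\Theta(\phi)\subset\mathbb R^d$ be the identified set of $\theta$. The data update the prior of $\phi$, but not the prior of $\theta$ given $\phi$. Moon and Schorfheide (2012) showed that the highest posterior density (HPD) set for $\theta$ therefore leaves out part of the identified set, even in large samples. Liao and Simoni (2019) attribute the failure to placing a prior on $\theta$. They restore coverage by working with the posterior of the set, under a local linear approximation (LLA) of its support function.

This paper shows that, in a broad class of models, the failure is a feature of low dimension. We keep the ordinary prior, uniform on $\Theta(\phi)$ given $\phi$, and the ordinary HPD set $C$ of level $1-\tau$. What governs the coverage of $C$ is the standard error of the estimated log-volume of the identified set,

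$$\kappa_n=\sigma d/\sqrt n. \tag{1.1}$$

Here $\sigma/\sqrt n$ is the standard error of $d^{-1}\log\mathrm{vol}\,\Theta(\hat\phi)$. We impose three conditions:

- The posterior of $\phi$ is asymptotically normal.
- The identified set expands along an open cone of directions of $\phi$, as it does for separable moment inequalities.
- The log-volume is locally linear in $\phi$, with $\sigma>0$.

Under these conditions, if $\kappa_n\to\infty$, then at the true value $\phi_0$,

$$P_{\phi_0}\big(\Theta(\phi_0)\subset C\big)\to1-\tau,\qquad \inf_{\theta\in\Theta(\phi_0)}P_{\phi_0}(\theta\in C)\to1-\tau. \tag{1.2}$$

Three constructions that are distinct in fixed dimension then coincide. The Bayesian's set for $\theta$ is an asymptotically exact confidence set for the identified set, in the sense of Chernozhukov et al. (2007). It is also an asymptotically exact confidence set for the parameter, in the sense of Imbens and Manski (2004).

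It is familiar that most of a high-dimensional body lies near its boundary. That fact concerns only the points favored by the prior, whereas (1.2) concerns every point, including remote corners. The explanation lies in the normalizing constant $1/\mathrm{vol}\,\Theta(\phi)$ of the conditional prior. When $\kappa_n$ is large, this constant varies over many orders of magnitude under the posterior, and it dominates the other factors in the density of $\theta$. The HPD set then takes in whole identified sets, in order of increasing volume. It contains the true one essentially when the true volume is below its posterior $1-\tau$ quantile, and that is a regular one-dimensional event.

### 1.1. Overview of the results

*Finite sample bounds.* Theorem 3.1 relates coverage of an identified set to its volume. It holds for every sample and requires only that the conditional prior be comparable to the uniform one.

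*Coverage properties.* The following hold under the three conditions above.

(i) If $d/\sqrt n\to\infty$, then (1.2) holds for every conditional prior within a factor $e^{o(\kappa_n)}$ of uniform. The reduced form may be infinite-dimensional (Theorem 4.1).

(ii) If $d/\sqrt n\to0$, coverage of the identified set tends to zero for every conditional prior density. This includes priors that change with $n$ and pile up near the boundary. For parametric reduced forms, nominal coverage of the set still fails almost everywhere when $d=O(\sqrt n)$ (Theorem 4.2).

(iii) For parametric reduced forms and $d/\sqrt n\to\infty$, no locally valid confidence set for $\theta$ has smaller excess log-volume than the set in (i), to first order (Theorem 4.3).

*The transition in smooth convex models.* Suppose also that the reduced form is finite-dimensional, the boundary is smooth, the conditional prior is uniform and the posterior has light tails. When $\kappa_n\to\kappa\in(0,\infty)$, worst-case coverage of the parameter converges to an explicit function of $\kappa$ and $\tau$ alone (Theorem 5.1). For a 95% set, the limit is already 0.86 at $\kappa=1$. Inverting this function gives a corrected credible level that is valid for every sequence $d$, including fixed $d$ (Theorem 5.2).

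*Scope.* The results concern the joint HPD set and its projections. They do not concern intervals computed from marginal posteriors. Section 6 shows that the number of estimated inequalities may grow, but in general not faster than $\kappa_n$.

### 1.2. Related literature

Moon and Schorfheide (2012) is the closest work. They use the same decomposition of the prior and the same credible set, with $d$ fixed. Theorem 4.2 extends their conclusion to $d=O(\sqrt n)$, and Theorem 4.1 reverses it beyond that range. Gustafson (2012) also studies ordinary credible intervals under partial identification.

Kline and Tamer (2016), Liao and Simoni (2019) and Giacomini and Kitagawa (2021) obtain frequentist coverage by requiring the region to contain the random set $\Theta(\phi)$ with high posterior probability. Tamer and Walker (2026) prove posterior consistency for the set with nonparametric reduced forms. We impose no containment requirement, and find that the HPD set meets it automatically when $\kappa_n$ is large.

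Chen et al. (2018) show that likelihood contours with posterior mass $1-\tau$ can cover the identified set exactly. In their likelihood setting the full parameter determines the data distribution, so different reduced forms have disjoint identified sets. Here the sets overlap and have positive volume. Müller and Norets (2016) design the entire prior to induce coverage, whereas we hold the reduced-form prior fixed.

Three ingredients have clear antecedents. The last inequality in Theorem 3.1(ii) is a version of the converse bound in source coding (Han, 2003). Proposition 6.2 uses the known exactness of posterior probabilities of half-spaces (see Kaplan and Zhuo, 2021). Obtaining concentration from the Brunn–Minkowski inequality, as in Section 5, is in the spirit of Bobkov and Ledoux (2000).

Section 2 describes the model and Section 3 gives the finite sample bounds. Sections 4 and 5 contain the large sample results, and Section 6 lets the reduced form grow. Section 7 concludes. All proofs are in the Appendix.

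We write $P_\phi$ for the sampling distribution of the data $D_n$, and $P(\cdot|D_n)$ for the posterior. The standard normal distribution function is $\Phi_N$, with $\bar\Phi_N=1-\Phi_N$ and $z_\tau=\Phi_N^{-1}(1-\tau)$. Weak convergence is denoted by $\Rightarrow$.

## 2. General setup

### 2.1. The model

The reduced form $\phi$ lies in an open subset $\Phi$ of a separable Banach space $\mathbb B$. The leading case is $\mathbb B=\mathbb R^k$. The identified sets $\Theta(\phi)\subset\mathbb R^d$ have a Borel graph, and we write

$$V(\phi):=\mathrm{vol}\,\Theta(\phi)\in(0,\infty),\qquad v(\phi):=\log V(\phi).$$

The dimension $d$, the map $\Theta(\cdot)$ and the conditional prior of $\theta$ may depend on $n$. Except in Section 6, the reduced-form model and its prior $\pi$ do not.

**Assumption 2.1.** There are an estimator $\hat\phi$ and a centered Gaussian law $\gamma$ on $\mathbb B$ such that, under $P_{\phi_0}$:

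(i) $Z_n:=\sqrt n(\hat\phi-\phi_0)\Rightarrow\gamma$;

(ii) the posterior law of $\sqrt n(\phi-\hat\phi)$ converges weakly to $\gamma$ in probability.

This is the weak Bernstein–von Mises property. It is implied by Assumption 2.1 of Liao and Simoni (2019), and it allows semiparametric and nonparametric priors.

**Assumption 2.2** (*Monotonicity*). There is a fixed open convex cone $\mathcal K\subset\mathbb B$, meeting the support of $\gamma$, such that $\Theta(\phi)\subset\Theta(\phi')$ whenever $\phi'-\phi\in\mathcal K$.

Consider separable moment inequalities $\psi_j(\theta)\le\phi_j$, $j=1,\dots,k$, with arbitrary functions $\psi_j$ and any known restrictions on $\theta$. If $\gamma$ is nondegenerate, the assumption holds with $\mathcal K$ the positive orthant. For a continuum of such inequalities, with $\mathbb B=C[0,1]$, it holds whenever the support of $\gamma$ contains a strictly positive function.

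**Example 2.1** (*Missing data with many areas*). Let $\theta\in[0,1]^d$ collect the success rates in $d$ areas of equal size. A national survey has nonresponse and does not record the area. Let $\phi_1$ be the probability of an observed success, and let $\phi_2-\phi_1$ be the probability of nonresponse. Then

$$\Theta(\phi)=\Big\{\theta\in[0,1]^d:\ \phi_1\le d^{-1}\textstyle\sum_j\theta_j\le\phi_2\Big\},$$

and we may take $\mathcal K=\{h:h_1<0<h_2\}$. □

**Example 2.2** (*Norm bounds*). Let $\phi=(\alpha,\rho)$ and $\Theta(\phi)=\{\theta:\|\theta-B\alpha\|\le\rho\}$, where $B$ is a known matrix of operator norm at most one. We may take $\mathcal K=\{h:\|h_\alpha\|<h_\rho\}$. The case $B=0$ arises when $\theta$ is the regression coefficient of an outcome on $d$ standardized, uncorrelated covariates that are never observed together with it. Second moments then reveal only that $\|\theta\|$ is at most the standard deviation of the outcome. □

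### 2.2. The prior and the credible set

Given $\phi$, the parameter has a Lebesgue density $\pi(\theta|\phi)$ that vanishes outside $\Theta(\phi)$, and it is independent of the data. Its posterior density is defined at every $\theta$ by

$$p(\theta):=\int\pi(\theta|\phi)\,P(d\phi|D_n).$$

For $\tau\in(0,1)$, an HPD set is any measurably chosen set $C$ such that, for some threshold $c$,

$$\{p>c\}\subset C\subset\{p\ge c\},\qquad P(\theta\in C|D_n)=1-\tau. \tag{2.1}$$

The results hold however ties are broken. We call the conditional prior *$\Lambda$-flat* if

$$e^{-\Lambda}\le V(\phi)\,\pi(\theta|\phi)\le e^{\Lambda}\qquad\text{for all }\phi\in\Phi,\ \theta\in\Theta(\phi).$$

The uniform conditional prior has $\Lambda=0$.

## 3. Finite sample bounds for the credible set

Let $u:=\log\mathrm{vol}\,C$, and define

$$\omega(\phi):=-\log\int 1\{\Theta(\phi)\subset\Theta(\phi')\}\,\frac{V(\phi)}{V(\phi')}\,P(d\phi'|D_n)\in[0,\infty].$$

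This is small when the posterior gives appreciable weight to sets that enclose $\Theta(\phi)$ without being much larger. Also define

$$\epsilon_n:=\inf_{t>0}\Big\{\sup_{x\in\mathbb R}P\big(|v(\phi)-x|\le t\,\big|\,D_n\big)+2e^{\Lambda-t}\Big\}.$$

This is small when the posterior of the log-volume is diffuse. For instance, if that posterior has a density bounded by $1/\kappa$ with $\kappa>1$, then $\epsilon_n\le2(1+\Lambda+\log\kappa)/\kappa$.

**Theorem 3.1.** *Suppose the conditional prior is $\Lambda$-flat. The following hold for every sample.*

*(i) If $v(\phi)+\omega(\phi)+\Lambda<u$, then $\Theta(\phi)\subset C$. Conversely, if $\Theta(\phi)\subset C$, then $v(\phi)\le u$.*

*(ii) For every $t>0$,*

$$P(v+\omega+\Lambda<u|D_n)\le P(\Theta(\phi)\subset C|D_n)\le1-\tau\le P(v\le u+t|D_n)+e^{\Lambda-t}.$$

*(iii) $C$ contains every point $\theta$ with $P(\theta\in\Theta(\phi)|D_n)>\tau+\epsilon_n$.*

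Suppose $\omega$ and $\Lambda$ are negligible relative to the posterior spread of $v$, and that spread is large. Then part (ii) says that $u$ is close to the posterior $1-\tau$ quantile of $v$. Part (i) says that volume alone decides whether an identified set is covered.

## 4. Large sample coverages

Put $\lambda_n:=d/\sqrt n$. In place of an LLA for the whole support function, we need one for a single scalar.

**Assumption 4.1** (*LLA for the volume*). There is a continuous linear functional $\dot v$, with $\sigma^2:=\int\dot v(h)^2\gamma(dh)>0$, such that whenever $h_n\to h$,

$$\lambda_n^{-1}\{v(\phi_0+h_n/\sqrt n)-v(\phi_0)\}\to\dot v(h).$$

As in (1.1), we write $\kappa_n=\sigma\lambda_n$.

**Theorem 4.1** (*Coverage above the critical dimension*). *Let Assumptions 2.1, 2.2 and 4.1 hold, and let $d/\sqrt n\to\infty$. Suppose the conditional prior is $\Lambda_n$-flat with $\Lambda_n=o(d/\sqrt n)$. Then:*

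*(i) $P_{\phi_0}(\Theta(\phi_0)\subset C)\to1-\tau$;*

*(ii) $\inf_{\theta\in\Theta(\phi_0)}P_{\phi_0}(\theta\in C)\to1-\tau$;*

*(iii) $P(\Theta(\phi)\subset C|D_n)\to1-\tau$ in probability;*

*(iv) $\{\log\mathrm{vol}\,C-v(\phi_0)\}/\kappa_n\Rightarrow\mathcal N(z_\tau,1)$.*

There is no upper limit on $d$. By (i) and (iv), coverage is asymptotically all or nothing: $C$ contains either the whole identified set or a vanishing fraction of its volume.

By (iii), $C$ is asymptotically a credible set for the identified set in the sense of Liao and Simoni (2019). It therefore retains its credibility under every other conditional prior. By (i), the projections $f(C)$ cover the sets $f(\Theta(\phi_0))$ simultaneously for all functions $f$, with asymptotic probability at least $1-\tau$.

### 4.1. Necessity of the dimension condition

Some of the remaining results use one of two further assumptions.

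**Assumption 4.2** (*Parametric reduced form*). $\mathbb B=\mathbb R^k$, and $\pi$ has a Lebesgue density. The observations are i.i.d. from a model indexed by $\phi$. At every $\phi\in\Phi$, the model is differentiable in quadratic mean with nonsingular information $I_\phi$, and Assumption 2.1 holds with an efficient estimator $\hat\phi$ and $\gamma=\mathcal N(0,I_\phi^{-1})$.

**Assumption 4.3** (*Tails*). There are constants $L,c_0>0$ such that $|v(\phi)-v(\phi_0)|\le Ld\|\phi-\phi_0\|$ on $\Phi$, and

$$\int e^{c_0n\|\phi-\phi_0\|^2}P(d\phi|D_n)=O_P(1).$$

The moment condition holds, for example, for the usual normal and Dirichlet posteriors.

**Theorem 4.2** (*Failure at and below the critical dimension*). *Let Assumption 2.2 hold, and take any sequence of conditional prior densities.*

*(i) Suppose Assumptions 2.1 and 4.1 hold and $d/\sqrt n\to0$. Then $P_{\phi_0}(\Theta(\phi_0)\subset C)\to0$. If the conditional prior is uniform and Assumption 4.3 holds, then also $\inf_{\theta\in\Theta(\phi_0)}P_{\phi_0}(\theta\in C)\to0$.*

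*(ii) Suppose Assumption 4.2 holds, Assumption 4.1 holds at each point of a Borel set $\Phi_0$, and $\liminf d/\sqrt n<\infty$. Then, for $\pi$-almost every $\phi_0\in\Phi_0$,*

$$\liminf_n P_{\phi_0}(\Theta(\phi_0)\subset C)<1-\tau.$$

*If the conditional prior is uniform and Assumption 4.3 holds at each point of $\Phi_0$, the same conclusion holds for $\inf_{\theta\in\Theta(\phi_0)}P_{\phi_0}(\theta\in C)$.*

For coverage of the set, the threshold $\sqrt n$ therefore cannot be lowered by a better choice of conditional prior.

### 4.2. The size of the credible set

**Theorem 4.3.** *Let the conditions of Theorem 4.1 hold.*

*(i) Suppose Assumption 4.2 holds. Call a sequence of random sets $C'$ locally valid if, for every $h$ and $\phi_n=\phi_0+h/\sqrt n$,*

$$\liminf_n\inf_{\theta\in\Theta(\phi_n)}P_{\phi_n}(\theta\in C')\ge1-\tau.$$

*Every locally valid sequence satisfies, for all $x\ge0$,*

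$$\limsup_nP_{\phi_0}\big(\log\mathrm{vol}\,C'\le v(\phi_0)+x\kappa_n\big)\le\Phi_N(x-z_\tau).$$

*The HPD set is locally valid and attains this bound for every $x\ge0$.*

*(ii) Suppose Assumption 4.3 holds. With probability tending to one, $C$ lies in the union of the sets $\Theta(\phi)$ with $\|\phi-\phi_0\|\le(2L/c_0)\,d/n$.*

When $\sqrt n\ll d\ll n$, part (ii) says that every point of $C$ is compatible with a reduced form close to the true one.

### 4.3. Verifying the LLA in convex models

**Proposition 4.1.** *Let $\Phi\subset\mathbb R^k$ be convex, let $\gamma$ be nondegenerate, and let the graph $\{(\theta,\phi):\theta\in\Theta(\phi)\}$ be convex. Suppose that, for some constants $\beta_n$, the functions $v/d-\beta_n$ converge pointwise to a finite limit $\bar v$. Then Assumption 4.1 holds at every $\phi_0$ where $\bar v$ is differentiable with a nonzero gradient. In particular, it holds at almost every $\phi_0$ that does not maximize $\bar v$.*

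The graph is convex for separable inequalities with convex $\psi_j$ and a convex parameter space. Corners and flat faces are allowed.

In Example 2.2, $\bar v=\log\rho$. In Example 2.1, Cramér's theorem gives $\bar v(\phi)=-\min_{x\in[\phi_1,\phi_2]}J(x)$, where $J$ is the rate function of the uniform law on $[0,1]$ (Dembo and Zeitouni, 1998, Section 2.2). This function is smooth and strictly convex on $(0,1)$, with its minimum at $1/2$. Assumption 4.1 therefore holds whenever $1/2\notin[\phi_1,\phi_2]$.

## 5. The transition in smooth convex models

Let $\mathbb B=\mathbb R^k$ and $\gamma=\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular. For a unit vector $x\in\mathbb R^d$, let $r_\phi(x):=\sup\{t:tx\in\Theta(\phi)\}$ be the radial function.

**Assumption 5.1** (*Smooth boundary*). For $\phi$ in a fixed neighborhood of $\phi_0$, the set $\Theta(\phi)$ is compact and convex, with the origin in its interior. There are measurable vectors $a_n(x)\in\mathbb R^k$, with norms bounded away from zero and infinity, such that

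$$\sqrt n\,\log\frac{r_{\phi_0+h/\sqrt n}(x)}{r_{\phi_0}(x)}=a_n(x)^Th+o(1),$$

uniformly in $x$ and in bounded $h$.

For a fixed model, the expansion follows from the LLA of Liao and Simoni (2019) when each boundary point has a unique normal and their derivative $A(\nu)$ never vanishes. To see this, apply the envelope theorem to $1/r_\phi(x)=\max_\nu\nu^Tx/S_\phi(\nu)$, where $S_\phi$ is the support function.

In Example 2.2,

$$r_\phi(x)=x^TB\alpha+\{\rho^2-\|B\alpha\|^2+(x^TB\alpha)^2\}^{1/2}.$$

Hence the assumption holds for every sequence $d$, provided $\|\alpha\|<\rho$ at the truth.

Let $N$ and $E$ be independent standard normal and standard exponential variables, and define

$$g(\kappa,q):=\Pr(N-E/\kappa>q)=\bar\Phi_N(q)-e^{\kappa q+\kappa^2/2}\,\bar\Phi_N(q+\kappa).$$

**Theorem 5.1** (*Coverage at the critical dimension*). *Let Assumptions 2.1, 4.1, 4.3 and 5.1 hold, with the uniform conditional prior. If $\kappa_n\to\kappa\in(0,\infty)$, then*

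$$\inf_{\theta\in\Theta(\phi_0)}P_{\phi_0}(\theta\in C)\to\Phi_N(q_\kappa),\qquad\text{where } g(\kappa,q_\kappa)=\tau.$$

*This limit increases strictly from $0$ to $1-\tau$ as $\kappa$ goes from $0$ to $\infty$.*

**Table 1.** Limiting worst-case coverage of the 95% HPD set, computed from Theorem 5.1.

| $\kappa$ | 0.1 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Coverage | 0.40 | 0.78 | 0.86 | 0.90 | 0.93 | 0.94 |

For scale, $\kappa=1$ corresponds to $d=20$ and a relative standard error of 5% for $V^{1/d}$.

The shape of the set drops out for two reasons. First, the local volume ratio is a Laplace transform of the boundary velocities $a_n(x)$. Its logarithm is linear by Assumption 4.1, which Proposition 4.1 obtains from the Brunn–Minkowski inequality. This forces the velocity to be nearly constant over most of the boundary. Second, by the Cauchy–Schwarz inequality, a point with any other velocity is covered at least as often.

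The formula suggests a correction. Let $\hat\kappa$ be the posterior interquartile range of $v(\phi)$, divided by the standard normal interquartile range. Let $\hat C$ be an HPD set with credible level $1-g(\hat\kappa,z_\tau)$.

**Theorem 5.2** (*A credible level for every dimension*). *Let Assumptions 2.1, 4.1, 4.3 and 5.1 hold, with the uniform conditional prior. If $d/\sqrt n$ is unbounded, let Assumption 2.2 hold as well. Then, for any sequence $d$,*

$$\liminf_n\inf_{\theta\in\Theta(\phi_0)}P_{\phi_0}(\theta\in\hat C)\ge1-\tau.$$

*If $\liminf d/\sqrt n>0$, the worst-case coverage converges to $1-\tau$.*

## 6. Reduced forms of growing dimension

In this section $\hat\phi\sim\mathcal N(\phi_0,I_k/n)$ is the data, and the prior of $\phi$ is flat on a set $\Phi\subset\mathbb R^k$. The conditional prior is uniform, and $k$ may depend on $n$.

**Proposition 6.1.** *Let $k\to\infty$, and let $\Theta(\phi)$ be increasing in each coordinate of $\phi$. Suppose that, uniformly over $\|h\|\le3\sqrt k$, we have $\phi_0+h/\sqrt n\in\Phi$ and*

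$$v(\phi_0+h/\sqrt n)-v(\phi_0)=b_n^Th+o(\kappa_n),\qquad\kappa_n:=\|b_n\|\to\infty.$$

*(i) If $k\log\kappa_n=o(\kappa_n)$, then $\liminf_nP_{\phi_0}(\Theta(\phi_0)\subset C)\ge1-\tau$.*

*(ii) Given any rates with $\kappa_n\to\infty$, $k/\kappa_n\to\infty$ and $k=o(\sqrt n)$, there are convex models of this form, with $\|b_n\|\sim\kappa_n$, for which $\inf_{\theta\in\Theta(\phi_0)}P_{\phi_0}(\theta\in C)\to0$.*

The obstruction in (ii) is a corner where many estimated inequalities bind. With a single inequality, coverage of the parameter needs no restriction on $k$.

**Proposition 6.2.** *Let $\Theta(\phi)=\{\theta\in\Theta:\psi(\theta)\le f(\theta)^T\phi\}$, where $\Theta$ is compact and equal to the closure of its interior. Let $\psi$ and $f$ be continuous, with $f$ never zero, and let $\Phi=\{\phi:V(\phi)>0\}$. For all $n,d,k$, all $\epsilon>0$ and all $\theta\in\Theta(\phi_0)$,*

$$P_{\phi_0}(\theta\in C)\ge1-\tau-\epsilon-P_{\phi_0}(\epsilon_n>\epsilon).$$

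## 7. Discussions

In the monotone models studied here, the conflict between credible sets and confidence sets depends on how precisely the volume of the identified set is known. When its relative error is small, the HPD set can discard posterior mass only by cutting into the set. When its logarithm is very uncertain, the HPD set discards mass by rejecting large identified sets as a whole, as a one-sided confidence bound would.

The results have three limits. They say nothing about marginal credible intervals. They require a volume that responds to the reduced form, which excludes Example 2.1 when the bounds contain $1/2$. Finally, they do not cover models with as many estimated inequalities as parameters, such as interval regression with many regressors. Proposition 6.1(ii) shows that a positive result for such models needs additional structure.

## Appendix A. Proofs

Sample spaces are taken to be standard Borel. Events defined by set inclusions are then universally measurable, and probabilities refer to completed measures.

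### A.1. Proof of Theorem 3.1

By (2.1), $c\,\mathrm{vol}\,C\le1$. Hence $p\le c\le e^{-u}$ outside $C$. For $\theta\in\Theta(\phi)$, restrict the integral defining $p(\theta)$ to those $\phi'$ with $\Theta(\phi)\subset\Theta(\phi')$. This gives

$$p(\theta)\ge\exp\{-\Lambda-v(\phi)-\omega(\phi)\}\qquad\text{for all }\theta\in\Theta(\phi). \tag{A.1}$$

The first claim of (i) follows. The second is monotonicity of volume.

The first inequality in (ii) follows from (i). The second holds because $\theta\in\Theta(\phi)$ almost surely. For the third, note that when $v(\phi)>u+t$, the conditional prior gives $C$ mass at most $e^{\Lambda+u-v(\phi)}\le e^{\Lambda-t}$.

For (iii), fix $\theta\notin C$. If $\theta\in\Theta(\phi)$ and $v(\phi)<u-t$, then $\pi(\theta|\phi)\ge e^{t-u-\Lambda}$. Therefore

$$P(\theta\in\Theta(\phi),\,v<u-t\,|\,D_n)\le e^{\Lambda+u-t}p(\theta)\le e^{\Lambda-t}.$$

By (ii), $P(v>u+t|D_n)\le\tau+e^{\Lambda-t}$. Add the probability of $|v-u|\le t$ and minimize over $t$. This gives $P(\theta\in\Theta(\phi)|D_n)\le\tau+\epsilon_n$. □

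### A.2. Conventions

Write $\phi_h=\phi_0+h/\sqrt n$, $V_0=V(\phi_0)$, $v_0=v(\phi_0)$ and $w_n(h)=\{v(\phi_h)-v_0\}/\lambda_n$. Let $\Pi_n$ be the posterior law of $h=\sqrt n(\phi-\phi_0)$. Let $\gamma_z$ be $\gamma$ shifted by $z$. The support $H$ of $\gamma$ is a closed linear subspace, and it is also the support of $\gamma_z$ for $z\in H$.

Assumption 2.1 gives $(Z_n,\Pi_n)\Rightarrow(z,\gamma_z)$, with $z\sim\gamma$. By Skorokhod's representation and the transfer theorem (Kallenberg, 2002), we may realize the samples on one probability space so that this convergence is almost sure. We then argue for a fixed realization, with $z\in H$. Under Assumption 4.3 we may also suppose, by passing to subsequences, that $\int e^{c_0\|h\|^2}d\Pi_n$ is almost surely bounded.

Under Assumption 2.2, fix $e\in\mathcal K\cap H$, scaled so that the closed unit ball around $e$ lies in $\mathcal K$. Put $\Theta_s=\Theta(\phi_0+se/\sqrt n)$, and let $V_s$ be its volume. For fixed $M>0$ and $s$, and for large $n$,

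$$\Theta_{-M}\subset\Theta(\phi_h)\subset\Theta_M\ \ \text{if }\|h\|\le M,\qquad \frac{V_s}{V_0}=\exp\{\lambda_n(s\dot v(e)+o(1))\}. \tag{A.2}$$

The functional $\dot v$ is nonzero and is nonnegative on the open set $\mathcal K$. Hence $\dot v(e)>0$.

Now suppose the conditional prior is uniform, Assumption 4.3 holds, and $\lambda_n\to\lambda<\infty$. Define the finite measure $\tilde\Pi_n(dh)=\exp\{-\lambda_nw_n(h)\}\Pi_n(dh)$. Since $|w_n(h)|\le L\|h\|$, these weights are uniformly integrable. Thus

$$V_0\,p(\theta)=\tilde\Pi_n\{h:\theta\in\Theta(\phi_h)\},\qquad\tilde\Pi_n\Rightarrow\tilde\gamma:=\exp(-\lambda\dot v)\,\gamma_z. \tag{A.3}$$

The total mass $m_n$ of $\tilde\Pi_n$ converges to $m=\exp\{-\lambda\dot v(z)+\lambda^2\sigma^2/2\}$.

### A.3. Proof of Theorem 4.1

The argument also applies to a data-dependent $\tau_n$ that converges to $\tau$.

**Lemma A.1.** *If $\lambda_n\to\infty$ and $h_n\to h\in H$, then $\omega(\phi_{h_n})=o(\lambda_n)$.*

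*Proof.* Fix $\delta>0$. By Assumption 4.1, there is an open ball $O$ centered at $h+\delta e$, of radius less than $\delta/2$, on which $w_n\le\dot v(h+\delta e)+\delta$ for all large $n$. For large $n$, every $h'\in O$ satisfies $\|h'-h_n-\delta e\|\le\delta$. Hence $h'-h_n\in\mathcal K$ and $\Theta(\phi_{h_n})\subset\Theta(\phi_{h'})$. It follows that

$$0\le\omega(\phi_{h_n})\le-\log\Pi_n(O)+\lambda_n\{\delta\dot v(e)+\delta+o(1)\}.$$

The center of $O$ lies in $H$, so $\liminf\Pi_n(O)\ge\gamma_z(O)>0$. Divide by $\lambda_n$ and let $\delta\downarrow0$. □

Apply the lemma and the extended continuous mapping theorem. Under $\Pi_n$, both $(v-v_0)/\lambda_n$ and $(v+\omega+\Lambda_n-v_0)/\lambda_n$ converge in law to $\mathcal N(\dot v(z),\sigma^2)$. Theorem 3.1(ii), with $t=\Lambda_n+\sqrt{\lambda_n}$, then gives

$$(u-v_0)/\lambda_n\to y:=\dot v(z)+\sigma z_\tau. \tag{A.4}$$

This proves (iv). It also shows that the leftmost probability in Theorem 3.1(ii) tends to $1-\tau$, which proves (iii).

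If $y>0$, Lemma A.1 at $h=0$ and Theorem 3.1(i) give $\Theta(\phi_0)\subset C$ for all large $n$. If $y<0$, then $\mathrm{vol}\,C/V_0\to0$. These two cases have probabilities $1-\tau$ and $\tau$, which proves (i).

For (ii), the lower bound follows from (i). Averaging over $\theta$ uniform on $\Theta(\phi_0)$ gives

$$\inf_{\theta\in\Theta(\phi_0)}P_{\phi_0}(\theta\in C)\le E_{\phi_0}\min\{1,\mathrm{vol}\,C/V_0\}\to1-\tau.\qquad\square$$

### A.4. Proof of Theorem 4.2

For any conditional prior, (A.2) shows that $\Pi_n(\|h\|\le M)\ge1-\tau/2$ implies

$$P(\theta\in\Theta_M|D_n)\ge1-\tau/2,\qquad \tau/2\le c\,\mathrm{vol}(\Theta_M\setminus C). \tag{A.5}$$

The second inequality holds because the complement of $C$ has mass $\tau$, and $p\le c$ there.

**Lemma A.2.** *In the setting of (A.3), for each $R>0$ there is an $R'$, determined by $R$ and $\tilde\gamma$, with the following property. For all large $n$, either $\Theta_{-R'}\subset C$ or $C\subset\Theta_{-R}$.*

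*Proof.* The open set $-Re-\mathcal K$ meets $H$, so its $\tilde\gamma$-measure, say $2\eta$, is positive. For $h$ in this set, $\Theta(\phi_h)\subset\Theta_{-R}$. Choose $R'$ with $\tilde\gamma(\|h\|\ge R')<\eta$. By (A.2) and (A.3), for large $n$ we have $V_0p<m_n-\eta$ outside $\Theta_{-R}$ and $V_0p>m_n-\eta$ on $\Theta_{-R'}$. The claim follows from (2.1). □

**Part (i).** Choose $M$ with $\gamma_z(\|h\|<M)>1-\tau/2$. If $\Theta_0\subset C$, then $c\le1/V_0$, and (A.5) gives $\tau/2\le V_M/V_0-1$. The right side tends to zero by (A.2). Hence the inclusion fails for all large $n$.

Now take the uniform conditional prior. For $M\ge R'$,

$$P(\theta\in\Theta_{-R'}|D_n)\ge\Pi_n(\|h\|\le M)\,V_{-M}/V_M.$$

As $M$ is arbitrary, the left side tends to one. This rules out the first alternative of Lemma A.2, so $C\subset\Theta_{-1}$ eventually. Since $\dot v(e)>0$, the nonrandom set $\Theta_0\setminus\Theta_{-1}$ is nonempty for large $n$. Its points have coverage tending to zero.

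**Part (ii).** Pass to a subsequence along which $\lambda_n\to\lambda<\infty$. By part (i), we may assume $\lambda>0$. Let $\mathbb P$ be the joint law of $(\theta,\phi,D_n)$.

Since $\hat\phi$ is consistent, $\phi$ is almost surely a function of the infinite sample. Martingale convergence then gives $P(\phi\in U|D_n)\to1\{\phi\in U\}$ in $L^1(\mathbb P)$, for every measurable $U$. Together with $P(\theta\in C|D_n)=1-\tau$, this implies

$$\mathbb P(\theta\in C,\ \phi\in U)\to(1-\tau)\pi(U). \tag{A.6}$$

*Coverage of the set.* Suppose that $\liminf P_\phi(\Theta(\phi)\subset C)\ge1-\tau$ on a set $U\subset\Phi_0$ with $\pi(U)>0$. Write $\Theta_s(\phi)=\Theta(\phi+se/\sqrt n)$, taken to be empty when the argument is outside $\Phi$. The same $e$ serves for all $\phi$, because $H=\mathbb R^k$.

Let $G_n(\phi)$ be the event that $\Theta(\phi)\subset C$ and that the posterior gives mass at least $1-\tau/2$ to the ball of radius $M/\sqrt n$ around $\phi$. After shrinking $U$, we may assume that $U$ is bounded and that a single $M$ gives

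$$\liminf_nP_\phi(G_n(\phi))\ge(1-\tau)/2\qquad\text{for all }\phi\in U.$$

By (A.6) and Fatou's lemma,

$$\mathbb P(\theta\in C,\ \Theta(\phi)\not\subset C,\ \phi\in U)\to0. \tag{A.7}$$

We contradict (A.7) in two steps.

*Step 1: the prior must put mass well inside the identified set.* Let $f_n(\phi)$ be the conditional prior probability of $\Theta_{-M}(\phi)$ given $\phi$. We claim that

$$\liminf_n\int_Uf_n\,d\pi>0. \tag{A.8}$$

Let $(\theta',\phi')$ be a fresh posterior draw. Then $(\theta',\phi',D_n)$ has law $\mathbb P$. By the martingale convergence above, $1\{\phi'\in U\}=1\{\phi\in U\}$ with probability tending to one. Hence

$$\int_Uf_n\,d\pi=\int_UE_\phi\big[P(\theta'\in\Theta_{-M}(\phi')|D_n)\big]\,\pi(d\phi)+o(1).$$

Fix $\phi\in U$, and use the notation of Section A.2 with $\phi_0=\phi$. Choose $K$ with $\limsup P_\phi(\|Z_n\|>K)\le(1-\tau)/4$.

On $G_n(\phi)$, (A.5) gives $p\ge c\ge\tau/(2V_M)$ throughout $\Theta(\phi)$. Also, for $R>M$, if $\theta'\in\Theta_{-R}(\phi)$ and $\sqrt n\|\phi'-\phi\|\le R-M$, then $\theta'\in\Theta_{-M}(\phi')$. On $G_n(\phi)\cap\{\|Z_n\|\le K\}$ we therefore have

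$$P(\theta'\in\Theta_{-M}(\phi')|D_n)\ge\frac\tau2\exp\{-\lambda(R+M)\dot v(e)\}-\gamma(\|h\|\ge R-M-K)-o_P(1).$$

The Gaussian tail decays faster in $R$ than the first term. For a large fixed $R$, the bound is thus a positive constant minus $o_P(1)$. The event on which it holds has limiting lower probability at least $(1-\tau)/4$. Fatou's lemma gives (A.8).

*Step 2: such points are sometimes covered when the set is not.* Put $\phi^-=\phi-Me/\sqrt n$. On $G_n(\phi^-)$ we have $\Theta_{-M}(\phi)\subset C$. On the same event, (A.5) gives $\Theta(\phi)$ posterior mass at least $1-\tau/2$, so $\Theta(\phi)\not\subset C$. Since $\theta$ and $D_n$ are independent given $\phi$, the probability in (A.7) is at least

$$\int_Uf_n(\phi)\,P_\phi(G_n(\phi^-))\,\pi(d\phi). \tag{A.9}$$

Let $U_n=\{\phi\in U:P_\phi(G_n(\phi))\ge(1-\tau)/4\}$. The Lebesgue measure of $U\setminus U_n$ tends to zero. By continuity of translation in $L^1$ and absolute continuity of $\pi$, we get $\pi\{\phi\in U:\phi^-\notin U_n\}\to0$.

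Define $k_n(\phi)=P_\phi(G_n(\phi^-))$ if $\phi^-\in U_n$, and $k_n(\phi)=1$ otherwise. The laws $P_\phi$ and $P_{\phi^-}$ are mutually contiguous, so $\liminf k_n(\phi)>0$ for each $\phi\in U$. Hence $\limsup_n\pi\{\phi\in U:k_n(\phi)<\eta\}\to0$ as $\eta\downarrow0$.

Since $0\le f_n\le1$, (A.8) now shows that $\int_Uf_nk_n\,d\pi$ stays bounded away from zero. This integral differs from (A.9) by $o(1)$, which contradicts (A.7).

*Coverage of the parameter.* Take the uniform conditional prior. Suppose the worst-case coverage has lower limit at least $1-\tau$ on a set $U\subset\Phi_0$ with $\pi(U)>0$. Fix $\phi_0\in U$. By (A.3),

$$P(\theta\in\Theta_{-R}|D_n)\le m_nV_{-R}/V_0\to m\exp\{-\lambda R\dot v(e)\}.$$

This limit is below $1-\tau$ for a large $R$ that depends on $z$. The second alternative of Lemma A.2 is then impossible. We can therefore choose a nonrandom $R'$ with $\liminf P_{\phi_0}(\Theta_{-R'}\subset C)\ge1-\tau/2$.

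The conditional prior mass of $\Theta_{-R'}$ tends to $\eta=\exp\{-\lambda R'\dot v(e)\}>0$. Average coverage over $\Theta(\phi_0)$ thus has lower limit at least $1-\tau+\eta\tau/2$. Integrating over $U$ and applying Fatou's lemma contradicts (A.6). □

### A.5. Proofs of Theorem 4.3 and Proposition 4.1

**Theorem 4.3(i).** Identify $\dot v$ with a vector, and let $\Sigma=I_{\phi_0}^{-1}$. Fix $x'>x\ge0$ and take $h=x'\Sigma\dot v/\sigma$. Then $h^TI_{\phi_0}h=x'^2$ and $v(\phi_h)=v_0+(x'+o(1))\kappa_n$.

On the event $A_n=\{\log\mathrm{vol}\,C'\le v_0+x\kappa_n\}$, the set $C'$ contains a uniformly vanishing fraction of $\Theta(\phi_h)$. Averaging coverage over that set gives $\limsup P_{\phi_h}(A_n)\le\tau$. Local asymptotic normality and the Neyman–Pearson lemma (van der Vaart, 1998, Chapter 15) then give $\limsup P_{\phi_0}(A_n)\le\Phi_N(x'-z_\tau)$. Let $x'\downarrow x$.

The HPD set attains the bound by Theorem 4.1(iv). To check local validity, fix any $h$. Under $P_{\phi_h}$, contiguity and Le Cam's third lemma give $(Z_n,\Pi_n)\Rightarrow(z,\gamma_z)$ with $z\sim\gamma_h$. By (A.4), Lemma A.1 and Theorem 3.1(i), we have $\Theta(\phi_h)\subset C$ eventually whenever $\dot v(h)<\dot v(z)+\sigma z_\tau$. This event has probability $1-\tau$.

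**Theorem 4.3(ii).** The event $\Theta(\phi)\not\subset C$ has posterior probability at least $\tau$. On it, (A.1) gives $c\ge\exp(-\Lambda_n-v-\omega)$. By the convergence in law in Section A.3, it follows that $V_0c\ge\exp\{-O(\lambda_n)\}$.

Let $M=2L/c_0$. If $\|h\|>M\lambda_n$, then $L\lambda_n\|h\|\le c_0\|h\|^2/2$. For $\theta$ outside the stated union, we thus have

$$V_0p(\theta)\le e^{\Lambda_n}\int_{\|h\|>M\lambda_n}e^{L\lambda_n\|h\|}d\Pi_n\le e^{\Lambda_n-c_0M^2\lambda_n^2/2}\int e^{c_0\|h\|^2}d\Pi_n.$$

This is eventually smaller than $V_0c$. □

**Proposition 4.1.** By the Brunn–Minkowski inequality, $F_n(x)=\{v(\phi_0+x)-v_0\}/d$ is concave. Its pointwise convergence is therefore locally uniform (Rockafellar, 1970, Theorem 10.8). For small fixed $t>0$ and $n^{-1/2}<t$, concavity gives

$$F_n(th_n)/t\le\sqrt n\,F_n(h_n/\sqrt n)\le-F_n(-th_n)/t.$$

The middle term is $w_n(h_n)$. Let $n\to\infty$ and then $t\downarrow0$. Both bounds tend to $\nabla\bar v(\phi_0)^Th$. Finally, a finite concave function is differentiable almost everywhere, and its gradient vanishes only at maximizers. □

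### A.6. Proofs of Theorems 5.1 and 5.2

Suppose $\lambda_n\to\lambda\in[0,\infty)$, and put $\kappa=\lambda\sigma$ and $|a|_\Sigma=(a^T\Sigma a)^{1/2}$. Use coordinates

$$\theta=\exp(s/\sqrt n)\,r_{\phi_0}(x)\,x,$$

so that $\Theta(\phi_0)=\{s\le0\}$. The origin corresponds to $s=-\infty$. In these coordinates Lebesgue measure is $V_0\lambda_ne^{\lambda_ns}\,ds\,\mu_n(dx)$, where $\mu_n$ is the law of the direction of a uniform point of $\Theta(\phi_0)$.

*The posterior density.* By Assumption 5.1, for bounded $h$, membership of $\theta$ in $\Theta(\phi_h)$ amounts to $s\le a_n(x)^Th+o(1)$. The limit in (A.3) is $m$ times $\mathcal N(z-\lambda\Sigma\dot v,\Sigma)$. Weak convergence to a nondegenerate normal law is uniform over half-spaces (Ranga Rao, 1962), and $\|a_n\|$ is bounded below. Hence, uniformly in $\theta$ and with $a=a_n(x)$,

$$V_0p(\theta)=m\,\bar\Phi_N\Big(t(\theta)+\lambda\frac{a^T\Sigma\dot v}{|a|_\Sigma}\Big)+o(1),\qquad t(\theta):=\frac{s-a^Tz}{|a|_\Sigma}. \tag{A.10}$$

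*The boundary velocities.* Integrating in the same coordinates gives, for each fixed $h$,

$$\exp\{\lambda_nw_n(h)\}=\int\exp\{\lambda_n(a_n(x)^Th+o(1))\}\,\mu_n(dx). \tag{A.11}$$

If $\lambda>0$, apply this at $h$ and at $-h$, and use Assumption 4.1. We obtain $\int\cosh\{\lambda(a_n-\dot v)^Th\}\,d\mu_n\to1$. Thus $a_n\to\dot v$ in $\mu_n$-probability. If $\lambda=0$, a first-order expansion of (A.11) gives $\int a_n\,d\mu_n\to\dot v$.

**Theorem 5.1.** Here $\lambda>0$. By (A.10) and the concentration of $a_n$, the posterior density of $t(\theta)$ converges on bounded intervals to

$$\kappa\,e^{\kappa t+\kappa^2/2}\,\bar\Phi_N(t+\kappa).$$

This is the density of $T=N-E/\kappa$. Since it integrates to one, no posterior mass escapes, and $a_n\to\dot v$ in posterior probability as well. Under the posterior, therefore, $V_0p(\theta)\Rightarrow m\bar\Phi_N(T+\kappa)$.

The limit has a continuous distribution function that is strictly increasing on $(0,m)$. By (2.1), $V_0c$ is a $\tau$-quantile of $V_0p(\theta)$. Hence

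$$V_0c\to m\,\bar\Phi_N(q_\kappa+\kappa). \tag{A.12}$$

Take any nonrandom $\theta_n\in\Theta(\phi_0)$, with direction $x_n$. Pass to a subsequence along which $a_n(x_n)\to a\ne0$. By the Cauchy–Schwarz inequality, $\lambda a^T\Sigma\dot v/|a|_\Sigma\le\kappa$. Since $s\le0$, (A.10) gives

$$\liminf_nV_0p(\theta_n)\ge m\,\bar\Phi_N\big(-a^Tz/|a|_\Sigma+\kappa\big). \tag{A.13}$$

Thus $\theta_n\in C$ eventually whenever $-a^Tz/|a|_\Sigma<q_\kappa$. This event has probability $\Phi_N(q_\kappa)$.

For the reverse bound, choose $s=0$ and directions with $a_n(x_n)\to\dot v$. Then $V_0p(\theta_n)$ converges to the right side of (A.13), so the coverage of $\theta_n$ tends to $\Phi_N(q_\kappa)$.

The last claim holds because $N-E/\kappa$ increases strictly in $\kappa$, from $-\infty$ to $N$. □

**Theorem 5.2.** Under $\Pi_n$, $w_n\Rightarrow\mathcal N(\dot v(z),\sigma^2)$, so $\hat\kappa/\kappa_n\to1$. Put $\tau_n=g(\hat\kappa,z_\tau)$, and let $c$ be the threshold of $\hat C$. It suffices to consider subsequences along which $\lambda_n\to\lambda\in[0,\infty]$.

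If $\lambda=\infty$, then $\tau_n\to\tau$, and Section A.3 applies. If $0<\lambda<\infty$, then $\tau_n\to g(\kappa,z_\tau)$, and (A.12) holds with $z_\tau$ in place of $q_\kappa$. In both cases worst-case coverage tends to $1-\tau$.

Now let $\lambda=0$, so that $m=1$. Since $g(\kappa,q)$ is the expectation of $(1-e^{-\kappa(N-q)})_+$,

$$\tau_n\le(1+o(1))\,\lambda_n\sigma\int_{z_\tau}^\infty\bar\Phi_N(t)\,dt. \tag{A.14}$$

Suppose that $V_0c\ge\bar\Phi_N(z_\tau-2\delta)$ along a subsequence, for some $\delta>0$. By (A.10), all points with $t(\theta)\ge z_\tau-\delta$ then lie outside $\hat C$ for large $n$. For any fixed $R$, integrating (A.10) gives

$$\tau_n\ge\lambda_n\Big\{\int|a_n|_\Sigma\,d\mu_n\int_{z_\tau-\delta}^R\bar\Phi_N(t)\,dt-o(1)\Big\}.$$

By Jensen's inequality, $\int|a_n|_\Sigma\,d\mu_n\ge\sigma-o(1)$. For large $R$ this contradicts (A.14). Hence $\limsup V_0c\le\bar\Phi_N(z_\tau)$. Now (A.13), with $\kappa=0$, gives limiting coverage at least $1-\tau$. □

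### A.7. Proofs for Section 6

Here $Z=\sqrt n(\hat\phi-\phi_0)$ is standard normal. The posterior of $h$ is $\mathcal N(Z,I_k)$, conditioned on $\phi_h\in\Phi$.

**Proposition 6.1(i).** The law $\mathcal N(Z,I_k)$ gives the ball $\|h\|\le3\sqrt k$ mass $1-o_P(1)$. Hence the posterior of $(v-v_0-b_n^TZ)/\kappa_n$ is asymptotically standard normal. The last inequality of Theorem 3.1(ii) gives

$$u\ge v_0+b_n^TZ+\kappa_nz_\tau-o_P(\kappa_n).$$

For $h\in[0,1/\kappa_n]^k$, we have $\Theta(\phi_0)\subset\Theta(\phi_h)$ and $v(\phi_h)-v_0\le\sqrt k+o(\kappa_n)$. This cube has posterior mass at least $(2\pi\kappa_n^2)^{-k/2}\exp(-\|Z\|^2-k/\kappa_n^2)$. Therefore

$$\omega(\phi_0)\le O_P(k\log\kappa_n)+o(\kappa_n)=o_P(\kappa_n).$$

Since $b_n^TZ/\kappa_n$ is standard normal, Theorem 3.1(i) completes the proof.

**Proposition 6.1(ii).** Take $\Phi=(1/2,2)^k$ and $\phi_0=(1,\dots,1)$. Let $\Theta(\phi)$ be the product of the intervals $[0,\phi_j]$, $j=2,\dots,k$, and a centered ball of radius $\phi_1$ in dimension $\lceil\kappa_n\sqrt n\rceil$. The expansion of $v$ holds because $k=o(\sqrt n)$.

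The posterior density factorizes as $p=\prod_jp_j$, where $p_1$ is the factor for the ball. Let $v_1$ be the log-volume of the unit ball in that dimension.

First consider a posterior draw. By (A.1) and Section A.3, applied to the ball alone, $-\log p_1\le v_1+O_P(\kappa_n)$. For $j\ge2$, $p_j(t)$ tends in probability to $1$ on $(0,1)$ and to $0$ on $(1,2)$. Bounded convergence gives $E_{\phi_0}\int p_j\log^+(1/p_j)\,dt\to0$, and this expectation is the same for all $j\ge2$. By Markov's inequality, $-\log p\le v_1+o_P(k)$ at the draw. Hence $-\log c\le v_1+o_P(k)$.

Now take a point of $\Theta(\phi_0)$ whose ball component has norm one and whose other coordinates equal one. There $p_1\le e^{-v_1}$, and $p_j\le P(\phi_j\ge1|D_n)$ for $j\ge2$. These last bounds are independent, and each is at most $1/2$ with probability tending to $1/2$. With probability tending to one, therefore, $-\log p\ge v_1+k/4$ at this point, and it lies outside $C$. □

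**Proposition 6.2.** Fix $\theta\in\Theta(\phi_0)$. By continuity, the open half-space $\{\phi:\psi(\theta)<f(\theta)^T\phi\}$ lies in $\Phi$. Conditioning on $\Phi$ can only raise its probability, so

$$P(\theta\in\Theta(\phi)|D_n)\ge\Phi_N\big(f(\theta)^TZ/\|f(\theta)\|\big).$$

The right side is uniform on $(0,1)$. By Theorem 3.1(iii), if $\theta\notin C$ and $\epsilon_n\le\epsilon$, then this uniform variable is at most $\tau+\epsilon$. □
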